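# Decision Region Approximation and a Converse to Bézout's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the degree of approximation of an arbitrary measurable decision region by positive domains of polynomials. By Bézout's theorem, a polynomial of degree $b$ changes sign at most $b\deg\Gamma$ times along an algebraic curve $\Gamma$. We prove that, in fixed dimension, this is the only obstruction up to logarithmic factors. Every labelling of a cube that obeys these bounds agrees, outside a set of volume $\eta$, with the sign of a polynomial of degree $b\,\mathrm{polylog}(b/\eta)$. This gives direct and inverse theorems with matching exponents at every order. It also shows that any labelling of the cells of a hypersurface of degree $b$ is nearly the sign of a single polynomial of nearly the same degree. The same method characterizes the exponents below one in uniform rational approximation of Hölder functions of several variables.

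**Keywords:** Degree of approximation; Decision region; Polynomial threshold function; Bézout's theorem; Rational approximation.

## 1 Introduction

A classifier on the cube $X=[-1,1]^n$ is specified by its decision region $D\subset X$, or equivalently by the discriminant $y_D$, which equals $1$ on $D$ and $-1$ elsewhere. A polynomial classifier replaces $D$ by the positive domain $\{q\ge0\}$ of a polynomial $q$. For uniformly distributed data its error is proportional to the misclassified volume. We write $E_d(D)$ for the infimum of this volume over polynomials of degree at most $d$.

Blackmore, Williamson and Mareels [6] showed that $E_d(D)=O(d^{-r})$ for every $r<1$ when $D$ has a piecewise smooth boundary. Their foremost open problem was to find the conditions on $D$ that give faster rates. They expected a scale of increasingly restrictive conditions, and suggested curvature and the number of components as candidates. They also pointed to the lack of lower bounds.

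For functions, the model answer to such a question is a direct theorem paired with an inverse theorem. Such pairs are known for polynomial approximation and for rational approximation in one variable [23]. For rational functions of several variables there are direct theorems by DeVore and Yu [11], Bulanov [10], and Boullé, Herremans and Huybrechs [7]. There are also inverse theorems by Dolzhenko and Danchenko [13]. The sufficient conditions in the first group do not match the necessary conditions in the second.

For sets, the one-variable problem is elementary: the least degree of a polynomial with prescribed signs is the number of sign changes. In several variables the positive domains form an awkward class. Even the intersection of two halfspaces can require large degree [20, 24].

Two general constructions are available. The first approximates a smoothed discriminant [6, 19], and needs a degree at least inversely proportional to the margin. The second, due to Beigel, Reingold and Spielman [4], combines sign conditions using Newman's rational approximation of the sign function [22]. Its dependence on the error $\eta$ is logarithmic, but it loses a power of the degree. For the intersection of two positive domains of degree $b$ it gives degree $b^2\log(1/\eta)$, because a normalized polynomial can be as small as $\eta^b$ on a set of volume about $\eta$. A loss of this kind changes the exponent of the rate. We know of no earlier characterization of that exponent for $n\ge2$.

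In this paper we show that counting sign changes remains the right criterion, provided they are counted along all algebraic curves and divided by the degree of the curve. We first place about $m^n$ simple patches so that they capture a substantial part of a given set. Each patch has its own polynomial of degree $m$, which dominates the others there. These polynomials let us thread a single curve, of degree about $m^{n-1}$, through two prescribed points of every patch. If the label changes at most $b$ times per unit of degree, then only about $bm^{n-1}$ patches contain both labels. Once $m$ is somewhat larger than $b$, many patches are therefore pure, and we assemble these into a classifier.

Section 2 defines $\omega_b(D)$, the volume that must be discarded before the labelling obeys the Bézout bounds for degree $b$. Section 3 constructs the patches and the curve. Section 4 contains the main result, Theorem 4.2, which states that for every measurable $D$
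$$\omega_d(D)\le E_d(D)\le \omega_b(D)+\eta\qquad\text{whenever } d\ge Cb\log^C(b/\eta),$$
where $C$ depends only on $n$. We also show there that some power of the logarithm is necessary. Section 5 treats exact separation of sets and uniform rational approximation, and Section 6 lists what remains open.

## 2 Measuring the Complexity of a Region

### 2.1 The Characterization Problem

Throughout, $n\ge2$, and a decision region is any measurable subset of $X=[-1,1]^n$. We use the following notation.

1. $\|x\|$ is the maximum norm on $\mathbb R^n$, and $A+\rho=\{x:\operatorname{dist}(x,A)\le\rho\}$ is the corridor around $A$ in this norm. Also $\|h\|_X=\sup_X|h|$.
2. $\mathcal P_d$ is the space of real polynomials on $\mathbb R^n$ of total degree at most $d$. A *rational function of degree at most $d$* is a quotient $p/q$ with $p,q\in\mathcal P_d$ and $q>0$ on $X$.
3. Logarithms are to base 2. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may differ at each occurrence.

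Put
$$E_d(D)=\inf_{q\in\mathcal P_d}\operatorname{vol}\big(D\,\triangle\,\{x\in X:q(x)\ge0\}\big).$$
The *degree of approximation* $\alpha(D)$ is the supremum of those $\alpha\ge0$ for which $E_d(D)=O(d^{-\alpha})$.

**The Characterization Problem.** *Determine $\alpha(D)$ from the way $D$ and its complement are arranged in $X$.*

### 2.2 Alternations

A *curve* is a complex algebraic set $\Gamma\subset\mathbb C^n$ of pure dimension one, possibly reducible. Its degree is the number of points in which it meets a generic hyperplane. An *arc* of $\Gamma$ is a connected subset of $\Gamma\cap X$.

**Definition 2.1** *Let $F\subset X$, $f:F\to\mathbb R$ and $\delta\ge0$. An arc is a $\delta$-alternation of $f$ if it contains points $x,y\in F$ with $|f(x)-f(y)|>\delta$. The alternation index is*
$$\beta(f,\delta)=\sup\Big\{\frac{J}{\deg\Gamma}:\ \text{the curve }\Gamma\text{ has $J$ pairwise disjoint $\delta$-alternations of } f\Big\}.$$
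*For disjoint $A,B\subset X$, put $\beta(A,B)=\beta(f,0)$, where $f=1$ on $A$ and $f=-1$ on $B$.*

A related normalization, of the variation along a plane path by its number of crossings with a line, was used by Ashton and Doust [2] for a different purpose.

**Definition 2.2** *The Bézout defect of $D$ at level $b$ is*
$$\omega_b(D)=\inf\big\{\operatorname{vol}S:\ S\subset X\text{ measurable},\ \ \beta\big(D\setminus S,\;X\setminus(D\cup S)\big)\le b\big\}.$$

### 2.3 Relating $\omega$ to $E$

**Lemma 2.3** *Let $q\in\mathcal P_d$. A curve $\Gamma$ has at most $d\deg\Gamma$ disjoint arcs each of which contains a point where $q<0$ and a point where $q\ge0$.*

**Proof** Since such an arc is connected, it contains a point $z$ with $q(z)\ge0$ that is a limit of points of the arc where $q<0$. Hence $q(z)=0$, and $z$ lies on an irreducible component of $\Gamma$ on which $q$ does not vanish identically. By Bézout's theorem there are at most $d\deg\Gamma$ such points. ∎

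**Lemma 2.4** *Let $D$ be a decision region.*

1. *$\omega_d(D)\le E_d(D)$.*
2. *If $D$ is a Boolean combination of $D_1,\dots,D_s$, then $\omega_{b_1+\dots+b_s}(D)\le\sum_i\omega_{b_i}(D_i)$.*
3. *If the boundary of $D$ relative to $X$ lies in $S=\bigcup_{i\le s}\{x\in X:q_i(x)\ge0\}$, where $q_i\in\mathcal P_{b_i}$, then $\omega_{b_1+\dots+b_s}(D)\le\operatorname{vol}S$.*

**Proof** For 1, discard the set misclassified by $q$ and apply Lemma 2.3. For 2, discard the union of the sets discarded for the $D_i$. Every alternation for $D$ is then an alternation for some $D_i$. For 3, discard $S$. An alternation contains a point where all the $q_i$ are negative. It also contains a boundary point of $D$, where some $q_i$ is nonnegative. Now apply Lemma 2.3 to each $q_i$. ∎

Part 1 is the inverse theorem. The next two sections prove the matching direct theorem.

## 3 Construction of Separated Patches

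We quote three results.

- **(R)** The Remez inequality of Brudnyi and Ganzburg [8]. If $h\in\mathcal P_k$, $k\ge1$ and $\|h\|_X=1$, then $\operatorname{vol}\{x\in X:|h(x)|\le t\}\le Ct^{1/k}$ for all $t>0$.
- **(Y)** The Yomdin–Gromov lemma with the bounds of Binyamini and Novikov [5, Theorem 1], rescaled to $X$. Let $Y\subset X$ be a nonempty open set defined by strict polynomial inequalities whose degrees sum to $k$, and let $s\ge1$ be an integer. Then $Y$ is the union of the images of at most $Ck^Cs^n$ maps $\phi:(0,1)^n\to Y$ of class $C^s$ with $\|\partial^\alpha\phi\|\le2\,\alpha!$ for $|\alpha|\le s$.
- **(Q)** Quantifier elimination in a fixed number of variables [3, Chapter 14]. Membership in the image of $[-1,1]^{2n}$ under a polynomial map to $\mathbb R^n$ of degree at most $k$ is determined by the signs of at most $Ck^C$ polynomials of degree at most $Ck^C$.

**Definition 3.1** *A patch of order $k$ is the image of $[-1,1]^{2n}$ under a polynomial map to $\mathbb R^n$ of degree at most $k$.*

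A patch is compact. Any two of its points are joined within it by a polynomial path of degree at most $k$, namely the image of a segment.

**Lemma 3.2** *Let $h\in\mathcal P_k$ with $k\ge1$, let $t>0$, and let $s\ge2$ be an integer. The set $Y=\{x\in\operatorname{int}X:|h(x)|>t\}$ is covered by at most $(ks)^C$ patches of order $s$, each contained in $Y+2^{-s}$.*

**Proof** Apply (Y), and divide the domain of each $\phi$ into cubes of side $1/(4n)$. On such a cube, let $\pi$ be the Taylor polynomial of $\phi$ of degree $s-1$ at the centre. It differs from $\phi$ by at most $2n^s(8n)^{-s}\le2^{-s-1}$. Take the patch of all points $\pi(u)+2^{-s-1}v$, with $u$ in the closed cube and $v\in[-1,1]^n$. ∎

The next lemma is Forster's normalization [15], applied to a space of polynomials. Here $|\cdot|$ is the Euclidean norm. A basis of $\mathcal P_m$ has no common zero, since $\mathcal P_m$ contains the constants.

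**Lemma 3.3** *Let $\mu$ be a probability measure on $X$ with bounded density, let $m\ge1$, and put $N=\dim\mathcal P_m$. There is a basis $e=(e_1,\dots,e_N)$ of $\mathcal P_m$ such that $u=e/|e|$ satisfies $\int\langle u,v\rangle^2d\mu=1/N$ for every unit vector $v\in\mathbb R^N$.*

**Proof** Start with any basis $e^0$ and put $u^0=e^0/|e^0|$. For matrices of determinant one, let $G(A)=\int\log|Au^0|\,d\mu$. For each $A$ there is a unit vector $v$ with $|Au^0|\ge\|A\|_{\rm op}|\langle u^0,v\rangle|$. By (R) and the equivalence of norms on $\mathcal P_m$, the integral $\int\log|\langle u^0,v\rangle|\,d\mu$ is bounded below uniformly in $v$. Thus $G(A)\to\infty$ as $\|A\|_{\rm op}\to\infty$, and $G$ has a minimizer $A$.

Put $e=Ae^0$. Differentiating $G(\exp(tH)A)$ at $t=0$ gives $\int\langle Hu,u\rangle\,d\mu=0$ for every $H$ of trace zero. So $\int uu^\top d\mu$ is a multiple of the identity, and its trace is one. ∎

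The following proposition plays the part that polynomial partitioning [17] plays in incidence geometry. What we need in addition is that each piece is simple and carries a dominant polynomial. The pieces may be very thin and curved.

**Proposition 3.4** *Let $\lambda\ge2$ and $1\le m\le2^\lambda$ be integers, and let $\Omega\subset X$ be measurable with $\operatorname{vol}\Omega\ge2^{-\lambda}$. There are patches $P_1,\dots,P_J$ of order at most $\lambda^C$, polynomials $p_1,\dots,p_J\in\mathcal P_m$, and a number $\rho\in[2^{-\lambda^C},1]$ with the following properties.*

1. *$cm^n\le J\le C(\lambda m)^n$, and $\operatorname{vol}(P_j\cap\Omega)\ge\lambda^{-C}m^{-n}\operatorname{vol}\Omega$ for each $j$.*
2. *$P_j+\rho\subset X$. On $P_j+\rho$ we have $p_j\ne0$, and for all $i\neq j$ and $1\le l\le n$,*
$$|p_i/p_j|\le\tfrac12,\qquad|\partial_l(p_i/p_j)|\le2^{C\lambda}.\tag{3.1}$$

*In particular, the sets $P_j+\rho$ are pairwise disjoint and $J\le2^{C\lambda}$.*

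**Proof** Let $\mu$ be the uniform probability measure on $\Omega$. Its density is at most $2^\lambda$. Take $e$ and $u$ from Lemma 3.3, and put $\kappa(x,y)=|\langle u(x),u(y)\rangle|$. If $\kappa(x,y)\ge1-t^2/2$, then $|u(x)\pm u(y)|\le t$ for one choice of sign, and so
$$|\kappa(x,z)-\kappa(y,z)|\le t\quad\text{for all }z.\tag{3.2}$$
We use this with $\kappa\ge0.995$, $t=0.1$, and with $\kappa\ge0.98$, $t=0.2$.

*Step 1: centres.* Suppose $z_1,\dots,z_M\in X$ satisfy $\kappa(z_i,z_j)<0.995$ for $i\ne j$. We bound $M$ by raising a Gram matrix to a power, as in [1]. For some $L\le C\log(2M)$, the matrix with entries $\langle u(z_i),u(z_j)\rangle^L$ is strictly diagonally dominant. The polynomials $\langle e(\cdot),u(z_j)\rangle^L\in\mathcal P_{Lm}$ are then linearly independent. So $M\le C(m\log(2M))^n$, which implies
$$M\le C(\lambda m)^n\le2^{C\lambda}.$$

Fix a maximal such family. The *caps* $\{x\in X:\kappa(x,z_i)\ge0.995\}$ cover $X$. Call $z_i$ heavy if its cap has $\mu$-measure at least $1/(2M)$. The union of the caps of heavy points has measure at least $1/2$.

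Among the heavy points, choose a maximal family $y_1,\dots,y_J$ with $\kappa(y_i,y_j)\le0.2$ for $i\ne j$. By (3.2), every $x$ in the cap of a heavy point satisfies $\kappa(x,y_j)\ge0.1$ for some $j$. By Lemma 3.3, each of these $J$ conditions defines a set of measure at most $100/N$. Hence $J\ge N/200\ge cm^n$. Put $p_j=\langle e(\cdot),u(y_j)\rangle$.

*Step 2: a wall around the centres.* For $\Lambda>0$ let
$$w_1=\Lambda^2|e|^2-\sum_l|\partial_le|^2.$$
This polynomial has degree exactly $2m$. If $w_1(x)<0$, then $|\partial_le_i(x)|>\Lambda n^{-1/2}|e_i(x)|$ for some $i$ and $l$. The restriction of $e_i$ to the line through $x$ in the $l$-th coordinate direction is then nonconstant, and $x$ lies within $m\sqrt n/\Lambda$ of one of its at most $m$ complex zeros. By Fubini's theorem, $\operatorname{vol}\{x\in X:w_1(x)<0\}\le CNm^2/\Lambda$. Choose $\Lambda=2^{C\lambda}$ so that $\mu\{w_1<0\}\le1/(8M)$.

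Choose a positive integer $L_0\le C\lambda$ with $J\cdot0.98^{2L_0}\le0.99^{2L_0}$, and put
$$w_2=\sum_jp_j^{2L_0}-(0.99\,|e|)^{2L_0}.$$
This polynomial is positive on the cap of each $y_j$. Define
$$U=\{x\in X:w_1(x)\ge0,\ w_2(x)\ge0\},\qquad U_j=\{x\in U:\kappa(x,y_j)\ge0.98\}.$$
By the choice of $L_0$, the compact sets $U_j$ cover $U$. Also $\mu(U_j)\ge3/(8M)$.

On $U_j$ we have $|p_j|\ge0.98|e|$, and (3.2) gives $|p_i|\le0.4|e|$ for $i\ne j$. Moreover $|\partial_lp_i|\le\Lambda|e|$ there for all $i$. Thus the $U_j$ are disjoint, and (3.1) holds on $U_j$. Since they are disjoint and compact, $\partial U_j\subset\partial U$, where boundaries are taken in $\mathbb R^n$. So every $\partial U_j$ lies in the zero set of the nonzero polynomial
$$w=w_1w_2\prod_l(1-x_l^2),\qquad\deg w\le C\lambda m.$$

*Step 3: around many centres the wall is nearly of low degree.* Let $k\ge1$ be an integer, to be chosen below. By (R) there is a constant $a$, depending only on $n$, such that $\tau=2^{-ak\lambda}$ satisfies
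$$\mu\{|h|\le2\tau\}\le\frac1{8M}\quad\text{whenever }h\in\mathcal P_k,\ \|h\|_X=1.\tag{3.3}$$
Call $j$ *flat* if some $h\in\mathcal P_k$ with $\|h\|_X=1$ satisfies $|h|\le\tau$ on $\partial U_j$. Let $I$ be the set of indices that are not flat. Choose a positive integer $L\le Ck\lambda$ with $J2^{-L}\le\tau$.

Suppose that $h_i\in\mathcal P_k$, $i\in I$, are not all zero. We claim that $\sum_{i\in I}h_ip_i^L$ is not a multiple of $w$. Normalize so that $\max_i\|h_i\|_X=\|h_j\|_X=1$. As $j$ is not flat, there is $x\in\partial U_j$ with $|h_j(x)|>\tau$. At this point
$$\Big|\sum_{i\ne j}h_ip_i^L\Big|\le J2^{-L}|p_j|^L<|h_jp_j^L|.$$
So the full sum is nonzero at $x$, whereas $w(x)=0$. This proves the claim.

The multiples of $w$ in $\mathcal P_{Lm+k}$ have codimension at most $(Lm+k+1)^{n-1}\deg w$. Therefore
$$|I|\binom{k+n}{n}\le C\lambda m\,(k\lambda m)^{n-1},\qquad\text{so}\qquad|I|\le\frac{C\lambda^nm^n}{k}.$$
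Take $k$ to be a sufficiently large constant multiple of $\lambda^n$. Then $|I|\le J/2$.

*Step 4: the patches.* Let $j$ be flat, with witness $h$, and put $Y=\{x\in\operatorname{int}X:|h(x)|>2\tau\}$. By (3.3), $\mu(Y\cap U_j)\ge1/(4M)$. Markov's inequality $\|\partial_lh\|_X\le k^2$ gives
$$\operatorname{dist}(Y,\partial U_j)\ge\tau/(nk^2).$$
Choose an integer $2\le s\le\lambda^C$ with $\rho:=2^{-s}<\tau/(2nk^2)$, and cover $Y$ as in Lemma 3.2. One of the patches, which we call $P_j$, satisfies $\mu(P_j\cap U_j)\ge\lambda^{-C}/M$.

The set $P_j+\rho$ is connected and meets $U_j$. It lies in $Y+2\rho$, so it misses $\partial U_j$. Hence it is contained in $U_j$. Keep only the flat indices and renumber. ∎

In the rest of this section, $\lambda,m,P_j,p_j$ and $\rho$ are as in Proposition 3.4. High powers of the $p_j$ allow local objects to be glued together, in the manner of peak sections [14]. We first glue paths into a curve.

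**Lemma 3.5** *Let $I\subset\{1,\dots,J\}$ be nonempty, and for $j\in I$ let $x_j\ne x_j'$ be points of $P_j$. There is a curve of degree at most $\lambda^Cm^{n-1}$ which has, for each $j\in I$, an arc in $P_j+\rho$ containing $x_j$ and $x_j'$.*

**Proof** All indices range over $I$. Put
$$\theta=\frac{\rho}{10n},\qquad\psi_i=\frac{p_i^{2L}}{\sum_{i'}p_{i'}^{2L}}.$$
On $P_j+\rho$, divide the numerator and denominator by $p_j^{2L}$ and use (3.1). This bounds both $\sum_{i\ne j}\psi_i$ and $\sum_{i\ne j}|\partial_l\psi_i|$ by $2^{C\lambda-L}$. Choose $L\le\lambda^C$ so that
$$\sum_{i\ne j}\psi_i\le\theta,\qquad\sum_{i\ne j}|\partial_l\psi_i|\le\theta\qquad\text{on }P_j+\rho.\tag{3.4}$$

The matrix with $(j,i)$ entry $\psi_i(x_j)$ is within $2\theta$ of the identity in the maximum row sum norm. Its inverse is therefore within $4\theta$ of the identity. So there are points $a_i\in\mathbb R^n$ with
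$$\sum_i\psi_i(x_j)a_i=x_j,\qquad\|a_j-x_j\|\le4\theta\qquad(j\in I).\tag{3.5}$$
Define $a_j'$ from the $x_j'$ in the same way.

Join $x_j$ to $x_j'$ in $P_j$ by a polynomial path of degree at most $k$, where $1\le k\le\lambda^C$. Adding an affine function of the parameter gives a polynomial path
$$\gamma_j:[0,1]\to P_j+4\theta\subset X,\qquad\gamma_j(0)=a_j,\quad\gamma_j(1)=a_j'.$$

For $t\in[0,1]$ consider the map
$$\Theta_t(x)=\sum_i\psi_i(x)\gamma_i(t)=\gamma_j(t)+\sum_{i\ne j}\psi_i(x)\big(\gamma_i(t)-\gamma_j(t)\big).$$
By (3.4), it sends $P_j+\rho$ into the cube $\{x:\|x-\gamma_j(t)\|\le2\theta\}$, which lies in the interior of $P_j+\rho$. On $P_j+\rho$ its derivative has norm at most $2n\theta<1/2$. By the contraction principle on this cube, $\Theta_t$ has exactly one fixed point $\xi_j(t)$ in $P_j+\rho$. The implicit function theorem shows that $\xi_j$ is continuous. By (3.5) and uniqueness, $\xi_j(0)=x_j$ and $\xi_j(1)=x_j'$.

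The points $(t,\xi_j(t))$ solve the system of $n$ polynomial equations
$$H(t,x):=\sum_ip_i(x)^{2L}\big(x-\gamma_i(t)\big)=0.$$
The Jacobian $\partial H/\partial x$ is invertible at these points, because $H=(\sum_ip_i^{2L})(x-\Theta_t(x))$.

The complex solutions at which this Jacobian is invertible form a smooth one-dimensional Zariski open subset of $\{H=0\}\subset\mathbb C^{1+n}$. Let $W_j$ be its connected component containing the graph of $\xi_j$. Since $x_j\ne x_j'$, the projection of $W_j$ to $\mathbb C^n$ is an irreducible curve with at most finitely many points removed. Let $\Gamma$ be the union of the closures of these projections. It has the required arcs $\xi_j([0,1])$.

A generic hyperplane $\{\ell=0\}$ meets $\Gamma$ in $\deg\Gamma$ points, each of which lifts to some $W_j$. As $\ell$ does not vanish identically on $W_j$, the lifts are isolated solutions of $H=0$, $\ell=0$. In $(t,x)$, this system has $n$ equations of bidegree at most $(k,2Lm+1)$ and one of bidegree $(0,1)$. By the bihomogeneous Bézout theorem [21], the number of its isolated solutions is at most the coefficient of $\zeta_1\zeta_2^n$ in $(k\zeta_1+(2Lm+1)\zeta_2)^n\zeta_2$. Hence
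$$\deg\Gamma\le nk(2Lm+1)^{n-1}\le\lambda^Cm^{n-1}.\qquad∎$$

Next we glue approximate indicator functions. For a single patch, the construction of [22, 4] suffices.

**Lemma 3.6** *Let $\nu\ge2$ and let $P\subset X$ be a patch of order at most $\nu$. There are polynomials $g,\tilde g$ of degree at most $\nu^C$ such that $0\le g\le\tilde g$ and $2^{-\nu^C}\le\tilde g\le1$ on $X$, and $\int_X|g/\tilde g-1_P|\le2^{-\nu}$.*

**Proof** By (Q) there are polynomials $q_1,\dots,q_s$, with $s$ and all degrees at most $\nu^C$ and with $\|q_i\|_X=1$, and a set $\Sigma\subset\{\pm1\}^s$ with the following property. Away from the zeros of the $q_i$, a point lies in $P$ exactly when its vector of signs lies in $\Sigma$.

By (R) we may choose a positive integer $R\le\nu^C$ such that the set $Z=\{x\in X:\min_i|q_i(x)|\le2^{-R}\}$ has volume at most $2^{-\nu-1}$, and also $2^ns\,9^{-R}\le2^{-\nu-1}$. Put
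$$\mathcal N(t)=\prod_{i=0}^R(t+2^{-i})^{2R}.$$
For $2^{-R}\le t\le1$, every ratio $|t-2^{-i}|/(t+2^{-i})$ is at most $1$, and one of them is at most $1/3$. So $\mathcal N(-t)\le9^{-R}\mathcal N(t)$. For $|t|\le1$,
$$2^{-R^2(R+1)}\le\mathcal N(t)+\mathcal N(-t)\le2\cdot4^{R(R+1)}.$$

Define
$$g=\sum_{\sigma\in\Sigma}\prod_i\mathcal N(\sigma_iq_i),\qquad\tilde g=\prod_i\big(\mathcal N(q_i)+\mathcal N(-q_i)\big).$$
Thus $\tilde g$ is the same sum taken over all sign vectors. Outside $Z$, the term belonging to the true sign vector is at least $(1-s9^{-R})\tilde g$. This gives the integral bound. Finally, divide both polynomials by $\|\tilde g\|_X$. ∎

**Lemma 3.7** *For every $\nu\ge\lambda$ there are rational functions $\chi_1,\dots,\chi_J$ of degree at most $\nu^Cm$, with a common denominator, such that $\chi_j\ge0$ and $\sum_j\chi_j\le1$ on $X$, and*
$$\sum_j\int_X|\chi_j-1_{P_j}|\le2^{-\nu}.$$

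**Proof** Apply Lemma 3.6 to each $P_j$, with a fixed power of $\nu$ in place of $\nu$. This gives $g_j,\tilde g_j$ with $\sum_j\int_X|g_j/\tilde g_j-1_{P_j}|\le2^{-\nu-1}$. Put
$$\chi_j=\frac{g_jp_j^{2L}}{\varepsilon+\sum_i\tilde g_ip_i^{2L}},\qquad\varepsilon=4^{-L}\min_j\min_{P_j}p_j^{2L}>0.$$
Then $\sum_j\chi_j\le1$ and $0\le\chi_j\le g_j/\tilde g_j$ on $X$. On $P_j$, (3.1) gives
$$\chi_j\ge\frac{g_j}{\tilde g_j+J4^{-L}}\ge\frac{g_j}{\tilde g_j}-J4^{-L}2^{\nu^C}.$$
Take $L$ to be a large enough power of $\nu$, rounded up, that the last term is at most $2^{-\nu-1-n}$. Since the patches are disjoint, the result follows. ∎

## 4 Polynomial Decision Regions

We prove the direct theorem for real-valued functions, since Section 5 needs that form. As in [12], Forster's normalization is applied repeatedly to the part of the set that has not yet been dealt with.

**Theorem 4.1** *Let $F\subset X$ and $f:F\to[-1,1]$ be measurable. Suppose that $\beta(f,\delta)\le b$, where $\delta\ge0$ and $b\ge1$. For every $\eta\in(0,\frac12]$ there is a rational function $r$ of degree at most $Cb\log^C(b/\eta)$ such that $|r|\le1$ on $X$ and*
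$$\operatorname{vol}\{x\in F:|f(x)-r(x)|>\delta+\eta\}\le\eta.$$

**Proof** Put $\lambda=\lceil C_1\log(b/\eta)\rceil$ and $m=\lceil b\rceil\lambda^{C_0}$. The integer $C_0$ is fixed below and depends only on $n$. Given $C_0$, take $C_1$ so large that $\lambda\ge2$, $m\le2^\lambda$ and $2^{-\lambda}\le\eta/2$.

Let $\Omega_1=F$. As long as $\operatorname{vol}\Omega_t\ge2^{-\lambda}$, perform the following round. Apply Proposition 3.4 to $\Omega_t$. Call a patch *mixed* if it contains two points of $F$ at which the values of $f$ differ by more than $\delta$, and *pure* otherwise.

Lemma 3.5 gives a curve with disjoint $\delta$-alternations, one for each mixed patch. So at most $b\lambda^Cm^{n-1}$ patches are mixed. Since $J\ge cm^n$, a large enough $C_0$ makes this at most $J/2$.

Let $K_t$ be the union of the pure patches, and put $\Omega_{t+1}=\Omega_t\setminus K_t$. Part 1 of Proposition 3.4 gives
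$$\operatorname{vol}\Omega_{t+1}\le(1-\lambda^{-C})\operatorname{vol}\Omega_t.$$
The process therefore stops after $T\le\lambda^C$ rounds, with $\operatorname{vol}\Omega_{T+1}\le\eta/2$.

For each pure patch $P_j$ of round $t$, let $v_j$ be the value of $f$ at some point of $P_j\cap F$. Take the functions $\chi_j$ of Lemma 3.7 for this round, where $\lambda\le\nu\le C\lambda$ is chosen so that $T^22^{-\nu}\le\eta^2/2$. With sums over the pure patches of round $t$, set
$$f_t=\sum_jv_j1_{P_j},\qquad r_t=\sum_jv_j\chi_j,\qquad z_t=\sum_j\chi_j.$$
Then define
$$\tilde f=\sum_{t=1}^Tf_t\prod_{t'<t}(1-1_{K_{t'}}),\qquad r=\sum_{t=1}^Tr_t\prod_{t'<t}(1-z_{t'}).$$

At a point of $F\setminus\Omega_{T+1}$, the function $\tilde f$ takes the value assigned to the first pure patch containing the point. So $|f-\tilde f|\le\delta$ there. Since $|r_t|\le z_t\le1$, we have $|r|\le1$.

Every factor in the formulas for $r$ and $\tilde f$ is bounded by one in absolute value, and corresponding factors differ by at most $2^{-\nu}$ in $L^1(X)$. Hence
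$$\int_X|r-\tilde f|\le T^22^{-\nu}\le\eta^2/2,$$
and $|r-\tilde f|\le\eta$ outside a set of volume at most $\eta/2$. Finally, writing $r$ over the product of the $T$ denominators shows that its degree is at most $T\nu^Cm\le b\lambda^C$. ∎

**Theorem 4.2** *There is $C=C(n)$ such that for every decision region $D$, every $b\ge1$, every $\eta\in(0,\frac12]$ and every integer $d\ge Cb\log^C(b/\eta)$,*
$$\omega_d(D)\le E_d(D)\le\omega_b(D)+\eta.$$

**Proof** The first inequality is Lemma 2.4(1). For the second, let $S$ be admissible in Definition 2.2, and apply Theorem 4.1 to $y_D$ on $F=X\setminus S$ with $\delta=0$. The numerator of $r$ has the sign of $y_D$ outside a set of volume at most $\operatorname{vol}S+\eta$. Take the infimum over $S$. ∎

This solves the characterization problem.

**Corollary 4.3** *Let $D$ be a decision region and $\alpha>0$. If $E_d(D)=O(d^{-\alpha})$, then $\omega_d(D)=O(d^{-\alpha})$. If $\omega_d(D)=O(d^{-\alpha})$, then $E_d(D)=O(d^{-\alpha}\log^{C\alpha}d)$. Consequently*
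$$\alpha(D)=\liminf_{b\to\infty}\frac{\log(1/\omega_b(D))}{\log b}.$$

**Proof** For large $d$, apply Theorem 4.2 with $\eta=d^{-\alpha}$ and with $b$ a small multiple of $d/\log^Cd$, the multiple depending on $n$ and $\alpha$. ∎

The properties in Lemma 2.4 are immediate for $\omega$, and they now pass to polynomial decision regions.

**Corollary 4.4**

1. *Let $p\in\mathcal P_b$ be nonzero, with $b\ge1$, and let $D$ be any union of connected components of $X\setminus\{p=0\}$. Then $E_d(D)\le\eta$ whenever $\eta\in(0,\frac12]$ and $d\ge Cb\log^C(b/\eta)$. The same holds for any Boolean combination of positive domains whose degrees sum to $b$.*
2. *For each $\alpha$, the regions with $\alpha(D)\ge\alpha$ form a Boolean algebra.*
3. *If the boundary of $D$ relative to $X$ lies in finitely many graphs of $C^s$ functions over coordinate cubes $[-1,1]^{n-1}$, then $\alpha(D)\ge s$.*

**Proof** For 1, Lemma 2.4(3) with $q_1=-p^2$ gives $\omega_{2b}(D)=0$. For Boolean combinations, parts 1 and 2 of that lemma give $\omega_b(D)=0$. In both cases apply Theorem 4.2.

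Statement 2 follows from Lemma 2.4(2) and Corollary 4.3.

For 3, consider a graph $x_n=\varphi(x')$. By Jackson's theorem it lies in a set $\{\varepsilon^2-(x_n-q(x'))^2\ge0\}$ with $\deg q\le b$ and $\varepsilon=O(b^{-s})$. Apply Lemma 2.4(3) and Corollary 4.3. ∎

In statement 1 the hypersurface may be singular. It may have of the order of $b^n$ cells, and their labels need not be related to the sign of $p$.

The factor $b$ in Theorem 4.2 is needed, as $b+1$ parallel slabs with alternating labels show. The next result shows that a power of $\log(1/\eta)$, at least the square root, is needed as well.

**Proposition 4.5** *The region $D=\{x\in X:x_1\ge0,\ x_2\ge0\}$ has $\omega_2(D)=0$, and $E_d(D)\ge2^{-Cd^2}$ for all $d\ge1$.*

**Proof** The first claim follows from Lemma 2.4. For the second we may assume $q\ne0$. Write $q=\sum_{i\le d}q_i$ in homogeneous parts, and put $a_i=\|q_i\|_X$.

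Let $T=Cd$ with $C$ large. The convex function $s\mapsto\max_i(\log a_i-is)$ has at most $d$ corners. So a single index $j$ attains the maximum throughout some interval of length $2T$ in $[0,2(d+1)T]$. Let $s$ be the midpoint of this interval and put $t=2^{-s}$. Then $a_it^i\le2^{-T|i-j|}a_jt^j$ for all $i$, and hence
$$\Big|\frac{q(tx)}{a_jt^j}-\frac{q_j(x)}{a_j}\Big|\le4\cdot2^{-T}\qquad(x\in X).$$

By (R), $|q_j|/a_j>4\cdot2^{-T}$ on at least three quarters of $X$. On that set $q(tx)q(-tx)$ has the constant sign $(-1)^j$. But $y_D(tx)y_D(-tx)$ takes each sign on half of $X$. So for at least a quarter of all $x\in X$, one of the points $\pm tx$ is misclassified. The misclassified volume is therefore at least $t^n\operatorname{vol}(X)/8\ge2^{-Cd^2}$. ∎

## 5 Exact Separation and Rational Functions

Given a margin $\varepsilon$, the exceptional set in Theorem 4.1 can be removed at a cost polynomial in $\log(1/\varepsilon)$.

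**Theorem 5.1** *Let $F,f,b,\delta$ be as in Theorem 4.1, and suppose $\delta,\varepsilon\in(0,\frac12]$. Let $F_0$ be the set of $x\in F$ such that every $y\in X$ with $\|y-x\|\le\varepsilon$ lies in $F$ and satisfies $|f(y)-f(x)|\le\delta$. There is a rational function of degree at most $Cb\log^C(b/(\varepsilon\delta))$ which is within $90\delta$ of $f$ at every point of $F_0$.*

**Proof** Apply Theorem 4.1 with $\eta=\delta\varepsilon^n/8$. Let $r=p/q$ be the resulting function, and let $d\ge2$ be the bound on its degree. For $x,v\in X$ put
$$x_v=(1-\varepsilon/2)x+(\varepsilon/2)v.$$
If $v$ is uniform on $X$, then $x_v$ is uniform on a cube of volume $\varepsilon^n$ that lies in $X$ and within distance $\varepsilon$ of $x$. So for $x\in F_0$, the event $|r(x_v)-f(x)|>3\delta$ has probability at most $1/8$.

Consider the sets $\{v\in X:|r(x_v)-a|>3\delta\}$, indexed by $(x,a)\in X\times\mathbb R$. They are defined by one polynomial inequality of degree at most $2d+2$ in these $n+1$ parameters. Their VC dimension is therefore at most $C\log d$ [16]. By the Vapnik–Chervonenkis theorem [25], there are points $v_1,\dots,v_K$, with $K\le C\log^2d$, whose frequency in each of these sets is within $1/8$ of its probability.

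Put $r_i(x)=r(x_{v_i})$. At each $x\in F_0$, at least $3K/4$ of the values $r_i(x)$ are within $3\delta$ of $f(x)$. We combine them by a rational substitute for the median:
$$r^*=\frac{\sum_iw_ir_i}{\sum_iw_i},\qquad w_i=\prod_{j=1}^K\Big(1+\frac{(r_i-r_j)^2}{9\delta^2}\Big)^{-1}.$$
The degree of $r^*$ is at most $CK^2d$.

Fix $x\in F_0$ and put $z_i=(r_i(x)-f(x))/(3\delta)$. Choose $i_0$ with $|z_{i_0}|\le1$, and suppose that $t=|z_i|\ge20$. Then
$$\frac{w_i}{w_{i_0}}=\prod_j\frac{1+(z_{i_0}-z_j)^2}{1+(z_i-z_j)^2}.$$
Every factor is at most $2(1+(t+1)^2)\le10t^2$. The factors with $|z_j|\le1$, of which there are at least $3K/4$, are at most $10/t^2$. Thus $w_i/w_{i_0}\le(10/t)^K$, and so $|z_i|w_i/w_{i_0}\le10\cdot2^{1-K}$. It follows that
$$\frac{|r^*(x)-f(x)|}{3\delta}\le20+10K2^{1-K}\le30.\qquad∎$$

For $A,B\subset X$, let $\deg_\pm(A,B)$ be the least degree of a polynomial that is positive on $A$ and negative on $B$. Write $A_\varepsilon=X\cap(A+\varepsilon)$.

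**Corollary 5.2** *Let $\varepsilon\in(0,\frac12]$, suppose that $A_\varepsilon$ and $B_\varepsilon$ are disjoint, and put $b=\max\{1,\beta(A_\varepsilon,B_\varepsilon)\}$. Then*
$$\beta(A,B)\le\deg_\pm(A,B)\le Cb\log^C(b/\varepsilon).$$

**Proof** The lower bound is Lemma 2.3. For the upper bound, apply Theorem 5.1 with $f=1$ on $A_\varepsilon$, $f=-1$ on $B_\varepsilon$ and $\delta=1/100$, and take the numerator. ∎

For continuous $f:X\to\mathbb R$, let $R_d(f)$ be the infimum of $\|f-r\|_X$ over rational functions $r$ of degree at most $d$. In one variable, $R_d(f)$ is classically estimated through the variation of $f$ together with its modulus of continuity [9, 23]. The next theorem identifies the notion of variation that governs several variables.

**Theorem 5.3** *Let $f:X\to\mathbb R$ satisfy a Hölder condition of some positive order, however small, and let $0<\alpha<1$.*

1. *If $R_d(f)=O(d^{-\alpha})$, then $\beta(f,\delta)=O(\delta^{-1/\alpha})$ as $\delta\to0$.*
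2. *If $\beta(f,\delta)=O(\delta^{-1/\alpha})$ as $\delta\to0$, then $R_d(f)=O(d^{-\alpha}\log^Cd)$. This part also holds for $\alpha=1$.*

**Proof** Implied constants may depend on $f$ and $\alpha$.

For 2, scale $f$ so that $|f|\le1$, and apply Theorem 5.1 with $F=X$ and $b=O(\delta^{-1/\alpha})$. By the Hölder condition, for small $\delta$ we obtain $F_0=X$ with $\varepsilon$ a fixed power of $\delta$. This gives error $90\delta$ with degree $O(\delta^{-1/\alpha}\log^C(1/\delta))$.

For 1, let $\gamma_1,\dots,\gamma_J$ be disjoint $\delta$-alternations of $f$ on a curve $\Gamma$. Let $g=p/q$ be a rational function of degree at most $d$. By Lemma 2.3 applied to $p-aq$, each number $a$ lies strictly between $\inf_{\gamma_j}g$ and $\sup_{\gamma_j}g$ for at most $d\deg\Gamma$ indices $j$. Integrating over $a$ gives
$$\sum_j\operatorname{osc}_{\gamma_j}g\le2d\,\|g\|_X\deg\Gamma.\tag{5.1}$$

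Choose $r_i$ of degree at most $2^i$ with $\|f-r_i\|_X=O(2^{-i\alpha})$. Take an index $k$ with $\|f-r_k\|_X\le\delta/4$ and $2^k=O(\delta^{-1/\alpha})$. Then $r_k$ oscillates by at least $\delta/2$ on every $\gamma_j$. Apply (5.1) to $r_0$ and to the differences $r_i-r_{i-1}$, which have degree at most $2^{i+1}$ and norm $O(2^{-i\alpha})$. This yields
$$\frac{J\delta}{2\deg\Gamma}=O\Big(\sum_{i\le k}2^{i(1-\alpha)}\Big)=O(\delta^{1-1/\alpha}).\qquad∎$$

## 6 Concluding Remarks

The conditions $\omega_b(D)=O(b^{-\alpha})$ form the scale of restrictions anticipated in [6]. Apart from logarithms they are necessary as well as sufficient. Smoothness, curvature and the number of components affect the degree of approximation only through the number of label changes they produce along algebraic curves.

We have not found the correct power of the logarithm. Proposition 4.5 shows that it is at least $1/2$, while our proof gives a large exponent that depends on $n$. It is natural to ask whether degree $Cb\log(1/\eta)$ suffices. The results concern fixed dimension, and give no useful bounds when $n$ grows, which is the setting of [18].

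The inverse part of Theorem 5.3 is restricted to $\alpha<1$. Oscillation cannot detect exponents above one, and a characterization of those would need a higher order version of the alternation index.

The comparison with neural networks raised in [6] also remains to be completed. The proof of Theorem 4.1 represents any labelling of index $b$, up to volume $\eta$, by an ordered list of $b^n\,\mathrm{polylog}(b/\eta)$ patches of polylogarithmic order. This is essentially the number of coefficients of a polynomial of degree $b$. It would be interesting to know whether some family of test curves characterizes the decision regions of networks with one hidden layer in the same way.
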